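\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{nota}[thm]{Notation}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\cat}[1]{\mathsf{#1}}
\newcommand{\cau}{\mathsf{Cau}}
\newcommand{\moi}{\mathbf{I}}
\newcommand{\sub}{\subseteq}
\newcommand{\mi}{\smallsetminus}
\newcommand{\sym}[1]{\langle #1\rangle}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\Fw}{Fw}
\DeclareMathOperator{\Bw}{Bw}

\title[Decomposition of causal effects]{Decomposition of causal effects in arbitrary Markov categories, and the completeness of the generic do-calculus}
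\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Yin and Zhang characterized by trek separation when a causal effect decomposes into two others in the free Markov category of a directed acyclic graph. We extend this from one equation in one category to all equations in all Markov categories. There are exactly four types of Markov categories in this respect, each with its own trek criterion. In particular, a category with one nondeterministic state contains a faithful copy of every causal theory. For each such category the generic do-calculus is complete: it derives every valid equation between composites of causal effects, even when some variables are hidden and may not be mentioned. We also characterize when an effect is a composite of an arbitrary given family of effects, and when it is determined by that family in all Markov categories. These two problems are NP-complete and PSPACE-complete, respectively.
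\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A directed acyclic graph (DAG) supports causal models of many kinds: discrete, Gaussian, measure-theoretic, possibilistic, deterministic. Fong \cite{Fong} and Jacobs, Kissinger and Zanasi \cite{JKZ} treat such models as functors out of a category generated by the graph. Yin and Zhang \cite{YZ} take this \emph{causal theory} to be a free Markov category, and ask when the effect of $u$ on $v$ and $w$ is obtained by running the effect of $u$ on $v$ and then the effect of $u$ and $v$ on $w$. Their main theorem says that this happens exactly when $u$ meets every proper backward trek from $v$ to $w$. With rules for marginalizing and for deleting idle interventions, it gives a generic form of Pearl's do-calculus \cite{Pearl} that is sound in every model.

That theorem has three limitations. Its necessity half concerns the free category and, as its authors point out, fails for deterministic models. It treats one equation, so it does not say whether the calculus captures all the others. And the two pieces of the decomposition are prescribed, whereas the effects at one's disposal are those of whatever experiments have been performed. In this paper we remove all three limitations.

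First, we determine for every Markov category which equations of a causal theory hold in all models in that category. There are four possible answers, and one nondeterministic state is enough to rule out every equation that fails in the free category. Second, we prove that the generic do-calculus is complete for equations between arbitrary composites of effects, for any set of observed variables. The reason is a unique factorization into prime effects. Third, for any family of effects on any DAG, we give one graphical condition that is necessary and sufficient for a target effect to be a composite of the family, and another for it to be determined by the family in all Markov categories. For the two effects considered by Yin and Zhang, both reduce to backward trek separation.

Our basic tool is the description of free Markov categories by Fritz and Liang \cite{FL}. Among other developments since \cite{YZ}, Fritz and Klingler \cite{FK} prove the $d$-separation criterion in Markov categories with conditionals, and Lorenz and Tull \cite{LT} and Cakiqi and Little \cite{CL} carry identification arguments over to monoidal categories. We assume no conditionals, and we prove that our criteria are necessary as well as sufficient. In the probabilistic setting, the do-calculus is complete for identification from one positive observational distribution \cite{HV,SP}. For arbitrary families of experiments there are sufficient criteria \cite{LB20,LB21}, and Kivva, Novik and Kiyavash \cite{KNK} recently showed that the calculus is incomplete. Their example is an instance of our last criterion. That criterion concerns all Markov categories at once, and does not settle the problem for positive distributions alone.

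Sections~\ref{sec:cat} and~\ref{sec:cau} set up diagrams and causal effects. Section~\ref{sec:types} contains the classification, Section~\ref{sec:complete} the completeness theorem, and Section~\ref{sec:family} the results on families of effects.

\section{Markov categories and diagrams}
\label{sec:cat}

A \emph{Markov category} \cite{Fritz} is a symmetric monoidal category whose unit $\moi$ is terminal and whose objects carry commutative comonoid structures, compatible with $\otimes$. We write $\delta_X:X\to X\otimes X$ for the duplicate and $\epsilon_X:X\to\moi$ for the discard. As usual we treat all Markov categories as strict. A \emph{state} is a morphism $\moi\to X$, and $X$ is \emph{inhabited} if it has one. A morphism $f$ is \emph{deterministic} if $\delta\circ f=(f\otimes f)\circ\delta$. Deterministic morphisms are closed under $\circ$ and $\otimes$, and include all morphisms into terminal objects.

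\begin{defn}\label{def:type}
A Markov category is of
\begin{itemize}
\item \emph{type 3} if some state is not deterministic;
\item \emph{type 2} if all states are deterministic, but some morphism with inhabited domain is not;
\item \emph{type 1} if all morphisms with inhabited domain are deterministic, but some inhabited object is not terminal;
\item \emph{type 0} if all inhabited objects are terminal.
\end{itemize}
\end{defn}

\begin{exam}
Every Markov category is of exactly one type, and all four occur. The category $\cat{FinStoch}$ of stochastic matrices is of type 3, as are the categories of measurable kernels, of Gaussian kernels, and of total relations. Pointed finite sets, with the stochastic matrices that send base point to base point with probability one, form a category of type 2. The category $\cat{Set}$ is of type 1, and the category with one morphism is of type 0.
\end{exam}

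A \emph{signature} consists of sorts and of generators, each having a word of sorts as domain and another as codomain. A \emph{diagram} has finitely many sorted \emph{wires} and finitely many \emph{boxes}, together with a list of input wires and a list of output wires. Each box is labelled by a generator, \emph{reads} a list of wires and \emph{produces} a list of wires, of the sorts that the generator prescribes. Each wire originates exactly once, either as an input or from a box, and there are no directed cycles. A wire may be \emph{used}, that is, read or listed as an output, any number of times. To \emph{prune} a diagram is to delete every box from which no directed path leads to an output, along with the wires it produces.

\begin{thm}[{Fritz and Liang \cite[\S\S~3, 4, 6]{FL}}]\label{thm:FL}
The isomorphism classes of pruned diagrams over a signature are the morphisms of a Markov category whose objects are the words of sorts. Its product is juxtaposition, its composition is gluing followed by pruning, and its duplicates, discards and symmetries are the evident diagrams without boxes. This category is free: every interpretation of the sorts and generators in a Markov category extends uniquely to a strict Markov functor.
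\end{thm}

See \cite{CG} for the earlier case of term graphs and \cite{Yin} for a topological construction. By \emph{the} diagram of a morphism we mean its pruned diagram.

\section{Causal theories and their effects}
\label{sec:cau}

\subsection{Models and effects}
Fix a finite DAG $G$ with vertex set $V\neq\emptyset$. Its \emph{causal theory} $\cau(G)$ is the free Markov category with sorts $V$ and one generator $\kappa_z:\pa(z)\to z$ for each vertex $z$, where $\pa(z)$ is the set of parents of $z$. A \emph{model} of $G$ in $\cat M$ is a Markov functor $F:\cau(G)\to\cat M$. The \emph{sort} of a box labelled $\kappa_z$ is $z$.

\begin{nota}
Subsets of $V$ are read as words by means of a fixed ordering. We write $uv$ for a disjoint union and suppress the symmetries that reorder it. Directed paths may have length zero, so each vertex is its own ancestor. For $B\sub V$, let $\inn(B)$ be the set of vertices outside $B$ with a child in $B$.
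\end{nota}

\begin{defn}
Let $u,v\sub V$ be disjoint. The \emph{body} $D(v\|u)$ is the set of vertices from which a directed path disjoint from $u$ leads to $v$. The \emph{causal effect} $[v\|u]:u\to v$ is the morphism whose diagram has one input wire for each element of $u$ and one box $\kappa_z$ for each $z\in D(v\|u)$. Each box reads the wires of its parents' sorts, and the outputs are the wires with sorts in $v$.
\end{defn}

This is the morphism studied in \cite{Fong,YZ}. Every object of $\cau(G)$ is inhabited, by a product of states $[z\|\emptyset]$, and hence so is its image in any model.

\subsection{Treks and the three rules}
Let $u,v,w\sub V$ be pairwise disjoint. A \emph{backward trek} from $a\in v$ to $b\in w$ consists of directed paths from a vertex $k\neq a$, its \emph{top}, to $a$ and to $b$, having only $k$ in common. We allow $k=b$. The trek is \emph{proper} if $a$ and $b$ are its only vertices in $vw$, and \emph{open} if it is proper and disjoint from $u$. Following \cite{YZ}, we call $v$ \emph{backward-$t$-separated} from $w$ by $u$ if there is no open backward trek from $v$ to $w$, and \emph{forward-$t$-separated} from $w$ by $u$ if every directed path from $v$ to $w$ meets $u$.

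For $f:u\to v$ and $g:vu\to w$, put
\[
f\ltimes g=(1_v\otimes g)\circ(\delta_v\otimes 1_u)\circ(f\otimes 1_u)\circ\delta_u:u\to vw.
\]
By \cite[Lemma~4.5, Theorems~4.8 and~4.10]{YZ}, the following hold in $\cau(G)$:
\begin{align}
(\epsilon_v\otimes 1_w)\circ[vw\|u]&=[w\|u], \tag{M}\label{M}\\
[vw\|u]&=[v\|u]\ltimes[w\|vu] &&\text{if $v$ is backward-$t$-separated from $w$ by $u$,} \tag{D}\label{D}\\
[w\|vu]&=\epsilon_v\otimes[w\|u] &&\text{if $v$ is forward-$t$-separated from $w$ by $u$.} \tag{S}\label{S}
\end{align}
The main theorem of \cite{YZ} is the rule \eqref{D} together with the necessity of its side condition in $\cau(G)$. It will be convenient to express that condition through bodies.

\begin{lem}\label{lem:trek}
Let $J=D(v\|u)\cap D(w\|vu)$. The top of every open backward trek from $v$ to $w$ lies in $J$, and every element of $J$ is an ancestor of such a top. In particular, $v$ is backward-$t$-separated from $w$ by $u$ if and only if $J=\emptyset$.
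\end{lem}

\begin{proof}
The two paths of an open trek witness that its top lies in both bodies. Conversely, given an element of $J$, choose a descendant $k\in J$ of it with no other descendant in $J$. Note that $k\notin v$. Take a shortest directed path from $k$ to $v$ inside $D(v\|u)$, and a shortest one from $k$ to $w$ inside $D(w\|vu)$. By the choice of $k$, the first meets $D(w\|vu)$, which contains $w$ and the second path, only in $k$. The second avoids $v$. So they form an open backward trek.
\end{proof}

\section{The equations valid in a Markov category}
\label{sec:types}

Call an equation $f=g$ between parallel morphisms of $\cau(G)$ \emph{valid in $\cat M$} if $F(f)=F(g)$ for all models $F$ of $G$ in $\cat M$. Yin and Zhang use directed paths and splitter paths as invariants of a morphism \cite[Lemma~4.2]{YZ}. We shall see that such paths decide validity in every $\cat M$.

\begin{defn}
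An \emph{address} of $f$ is a pair $(o,\alpha)$, with $o$ an output position and $\alpha$ a word over $V$, that \emph{leads to} a wire of the diagram of $f$ in the following sense. With $\varnothing$ the empty word, $(o,\varnothing)$ leads to the $o$th output wire. If $(o,\alpha)$ leads to a wire produced by a box $\kappa_z$ and $q\in\pa(z)$, then $(o,\alpha q)$ leads to the wire of sort $q$ read by that box. A wire produced by a box is \emph{driven} if a directed path leads to it from an input. We define:
\begin{itemize}
\item $\Fw(f)$, the set of triples $(o,\alpha,j)$ such that $(o,\alpha)$ leads to the $j$th input;
\item $\Bw(f)$, the set of pairs of distinct addresses that lead to the same non-input wire;
\item $\Bw^+(f)\sub\Bw(f)$, the set of those pairs for which that wire is driven.
\end{itemize}
\end{defn}

The next lemma is the familiar description of a term graph by its access paths; compare \cite{AK}.

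\begin{lem}\label{lem:address}
A morphism $f$ with given domain and codomain is determined by $\Fw(f)$ and $\Bw(f)$. The part of its diagram formed by the inputs, the driven wires and their boxes, with all uses of these wires, is determined by $\Fw(f)$ and $\Bw^+(f)$.
\end{lem}

\begin{proof}
An address either leads to an input or extends by exactly the parents of its sort. So $\Fw(f)$ determines the set of addresses, by induction on length. In a pruned diagram every non-input wire has an address. These wires, and their boxes, are thus the classes of non-input addresses under $\Bw(f)$, and extension of addresses tells us what each box reads. The driven wires are the classes whose addresses have an extension leading to an input, and the second claim follows in the same way.
\end{proof}

\begin{thm}\label{thm:types}
Let $\cat M$ be a Markov category and $f,g$ parallel morphisms of $\cau(G)$. Then $f=g$ is valid in $\cat M$ if and only if the condition below for the type of $\cat M$ holds:
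\begin{center}
\begin{tabular}{c|l}
type & condition\\ \hline
$3$ & $\Fw(f)=\Fw(g)$ and $\Bw(f)=\Bw(g)$, that is, $f=g$ in $\cau(G)$\\
$2$ & $\Fw(f)=\Fw(g)$ and $\Bw^+(f)=\Bw^+(g)$\\
$1$ & $\Fw(f)=\Fw(g)$\\
$0$ & none
\end{tabular}
\end{center}
Moreover, there is a single model $T$ of $G$ in $\cat M$ that satisfies only the equations valid in $\cat M$.
\end{thm}

\begin{proof}
We begin with the ``if'' direction. Type 3 is Lemma~\ref{lem:address}. In type 0, the common codomain of $F(f)$ and $F(g)$ is terminal. In type 1, call every non-input wire \emph{soft}; in type 2, call a non-input wire soft if it is not driven. In either case, non-input wires upstream of a soft wire are soft.

Suppose some soft wire of the diagram of $f$ is used more than once, and choose such a wire $\omega$ with no other upstream of it. The boxes upstream of $\omega$, including the one producing it, then feed the rest of the diagram only through $\omega$. They form a morphism whose value in any model has inhabited domain, and is a state in type 2. This value is deterministic. So we may give each use of $\omega$ its own copy of these boxes without changing the value of the diagram. This lowers the number of soft wires used more than once, and we repeat until there are none.

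In type 1 the resulting diagram has the same $\Fw$ as $f$ and empty $\Bw$, so it depends only on $\Fw(f)$. In type 2 the inputs and the driven part are untouched. Every other argument of a box in that part, and every other output, is now supplied by its own copy of the state $U_z$ of the appropriate sort, where $U_z=\kappa_z\circ\bigotimes_{q\in\pa(z)}U_q$. By Lemma~\ref{lem:address}, the result depends only on $\Fw(f)$ and $\Bw^+(f)$. In both types, then, $f$ and $g$ are brought to the same diagram.

For the ``only if'' direction and the last assertion we construct $T$. In type 0, send every vertex to $\moi$. Otherwise choose an object $X$, a state $p$ of $X$ and a morphism $h:X\to X$ as follows. In type 3, let $p$ be nondeterministic and $h=1_X$. In type 1, let $X$ be inhabited and not terminal, with any state $p$ and $h=1_X$. In type 2, take a nondeterministic $k:Y\to Z$ and a state $a$ of $Y$, and put
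\[
X=Y\otimes Z,\qquad p=a\otimes(k\circ a),\qquad h=(a\otimes k)\circ(1_Y\otimes\epsilon_Z).
\]
Here $h$ is nondeterministic, since $k=(\epsilon_Y\otimes1_Z)\circ h\circ(1_Y\otimes(k\circ a))$ and the two outer factors are deterministic. In all three types $X$ is not terminal, and therefore $p\circ\epsilon_X\neq1_X$.

Let $W$ be the set of words of length at most $|V|$ over $V\cup\{*\}$. For every vertex $z$, let $T(z)$ be the product of copies of $X$ indexed by $W$; we call the factors \emph{registers}. The morphism $T(\kappa_z)$ fills its output registers, in order of length, as follows:
\begin{itemize}
\item register $\varnothing$ is produced by a new instance of $p$;
\item register $q\alpha$, for $q\in V$, is a duplicate of register $\alpha$ of the argument $q$ if $q\in\pa(z)$, and is produced by a new instance of $p$ otherwise;
\item register ${*}\alpha$ is produced by applying $h$ to a duplicate of output register $\alpha$.
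\end{itemize}
By induction on $\alpha$, if $(o,\alpha)$ leads to a wire $\omega$ and $\alpha\beta\in W$, then register $\alpha\beta$ of output $o$ is a duplicate of register $\beta$ of $\omega$. We use this to separate $f$ from $g$ whenever the condition in the table fails. Up to exchanging $f$ and $g$, there are three cases.

\emph{Case 1: $\Fw(f)\neq\Fw(g)$.} Take $(o,\alpha,j)$ in the symmetric difference with $\alpha$ shortest, say in $\Fw(f)$. By minimality, $(o,\alpha)$ is also an address of $g$, where it leads to a different input or to a non-input wire. Feed $p$ into every input register except register $\varnothing$ of input $j$, and discard every output register except register $\alpha$ of output $o$. This turns $T(f)$ into $1_X$ and $T(g)$ into $p\circ\epsilon_X$.

\emph{Case 2: the type is 3, $\Fw(f)=\Fw(g)$, and a pair $(o,\alpha),(o',\alpha')$ lies in $\Bw(f)\mi\Bw(g)$.} In $g$ these addresses lead to distinct non-input wires. Feed $p$ into all input registers, and keep only register $\alpha$ of $o$ and register $\alpha'$ of $o'$. This turns $T(f)$ into $\delta_X\circ p$ and $T(g)$ into $p\otimes p$.

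\emph{Case 3: the type is 2, $\Fw(f)=\Fw(g)$, and a pair $(o,\alpha),(o',\alpha')$ lies in $\Bw^+(f)\mi\Bw^+(g)$.} There are $\beta$ and $j$ such that $(o,\alpha\beta,j)$ and $(o',\alpha'\beta,j)$ lie in $\Fw(f)$, hence in $\Fw(g)$. So in $g$ the two addresses lead to driven wires, which must be distinct. Since $\alpha\beta$ and $\alpha'\beta$ trace directed paths of $G$ backward, they have length less than $|V|$. Treat the inputs as in Case 1, and keep only register $\alpha{*}\beta$ of $o$ and register $\alpha'{*}\beta$ of $o'$. This turns $T(f)$ into $\delta_X\circ h$ and $T(g)$ into $(h\otimes h)\circ\delta_X$.

In each case $T(f)\neq T(g)$.
\end{proof}

The part of the theorem that concerns types 0 and 1 is analogous to the maximality theorem of Do\v sen and Petri\'c for cartesian categories \cite{DP}. At the other end we obtain an embedding theorem.

\begin{cor}\label{cor:faithful}
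There is a faithful Markov functor $\cau(G)\to\cat M$ if and only if $\cat M$ has a nondeterministic state.
\end{cor}

\begin{proof}
In type 3 the model $T$ is faithful. Conversely, if $z$ has no parents then $\kappa_z$ is a nondeterministic state of $\cau(G)$, and so is its image under a faithful Markov functor.
\end{proof}

\begin{rem}
In $\cat{FinStoch}$ the faithful model can be taken strictly positive, by the polynomial argument used in \cite{Meek}. Keep the state spaces of $T$ and let the mechanisms vary. For $f\neq g$, the equation $F(f)=F(g)$ is a polynomial condition on the parameters that fails at $T$, so it holds only on a null set. There are countably many such equations. Hence almost every choice of parameters is faithful.
\end{rem}

We can now state the decomposition theorem as an equivalence in every Markov category.

\begin{cor}\label{cor:decomp}
Let $u,v,w$ be pairwise disjoint. The equation $[vw\|u]=[v\|u]\ltimes[w\|vu]$ is valid
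\begin{enumerate}
\item in a category of type 3 if and only if $v$ is backward-$t$-separated from $w$ by $u$;
\item in a category of type 2 if and only if no open backward trek from $v$ to $w$ has a top with an ancestor in $u$;
\item in every category of type 1 or 0.
\end{enumerate}
\end{cor}

\begin{proof}
The diagram of the right-hand side has one box for each element of the disjoint union of $D(v\|u)$ and $D(w\|vu)$. On both sides, the inputs are exactly the wires with sorts in $u$. So the two sides have the same addresses and the same $\Fw$, and a non-input wire is driven exactly when its sort has an ancestor in $u$. On the left no sort has two wires. On the right the sorts with two wires form the set $J$ of Lemma~\ref{lem:trek}. Thus the sets $\Bw$ agree exactly when $J=\emptyset$, and the sets $\Bw^+$ agree exactly when no element of $J$ has an ancestor in $u$. Apply Lemma~\ref{lem:trek} and Theorem~\ref{thm:types}.
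\end{proof}

Taking $\cat M=\cau(G)$ recovers \cite[Theorem~4.8]{YZ}. The three criteria are different. In the graph $a\leftarrow k\to b$, with $v=a$, $w=b$ and $u=\emptyset$, the equation is valid in type 2 but not in type 3. After adding an arrow $c\to k$ and taking $u=c$, it is valid in type 1 but not in type 2.

\section{The completeness of the generic do-calculus}
\label{sec:complete}

Fix any set $O\sub V$ of \emph{observed} vertices, and call the others \emph{hidden}.

\begin{defn}
A \emph{formula} is a morphism of the free Markov category with sorts $O$ and one generator $\sym{v\|u}:u\to v$ for each pair of disjoint sets $u,v\sub O$. Its \emph{expansion} $\Phi^\sharp$ is its image in $\cau(G)$ under the functor $\sym{v\|u}\mapsto[v\|u]$. We write $\Phi\equiv\Psi$ if the equation is \emph{derivable} in the generic do-calculus. That is, $\equiv$ is the least equivalence relation that is compatible with $\circ$ and $\otimes$ and contains the instances of \eqref{M}, \eqref{D}, \eqref{S} with $u,v,w\sub O$, written with the generators $\sym{\cdot\|\cdot}$ in place of the effects.
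\end{defn}

A derivation cannot mention hidden variables, so it cannot in general break an effect into its mechanisms. We first identify the pieces into which it can be broken.

\begin{defn}
Given a diagram in $\cau(G)$, draw an arrow from a box $b$ to a box $b'$ whenever $b'$ reads the wire produced by $b$. If that wire has a hidden sort, also draw an arrow from $b'$ to $b$. The strongly connected components of this directed graph are the \emph{clusters} of the diagram.

A generator $\sym{v\|u}$ is \emph{prime} if the diagram of $[v\|u]$ has exactly one cluster and $u=\inn(D(v\|u))$. A formula is \emph{normal} if, in its diagram, every box is prime and every wire produced by a box is used.
\end{defn}

Clusters play the part of the c-components of Tian and Pearl \cite{TP}, but can be larger, since the pieces of a formula must be connected without cycles. In the front-door graph $a\to m\to b$ with a hidden common parent of $a$ and $b$, the generator $\sym{amb\|\emptyset}$ is prime, although there are two c-components.

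\begin{lem}\label{lem:exist}
Every formula is derivably equal to a normal formula.
\end{lem}

\begin{proof}
Among the formulas derivably equal to the given one, choose one that minimizes the sum of $|D(v\|u)|^2$ over its boxes $\sym{v\|u}$ and, subject to that, the sum of $|u|+|v|$. Pruning increases neither sum. Consider a box $\sym{v\|u}$ and put $D=D(v\|u)$. This set is nonempty, since the diagram is pruned.

If a wire produced by the box were unused, \eqref{M} would remove it from $v$ without enlarging $D$, contradicting minimality. Next, $\inn(D)\sub u$, every directed path from $u\mi\inn(D)$ to $v$ meets $\inn(D)$, and $D(v\|\inn(D))=D$. So \eqref{S} and minimality give $u=\inn(D)$.

Finally, identify the boxes of $[v\|u]$ with $D$, and suppose that there are several clusters. Choose a cluster $C$ that no arrow leaves, and put $A=D\mi C$, $s=A\cap O$, $t=C\cap O$. No arrow of $G$ goes from $C$ to $A$, and every arrow of $G$ from $A$ to $C$ starts in $s$. Also $v\sub st$. We claim that
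\[
D(s\|u)=A,\qquad D(t\|su)=C.
\]
Indeed, a directed path in $D$ from $A$ to $v$ meets $s$ while still in $A$, and one from $C$ to $v$ stays in $C$ and ends in $t$. The reverse inclusions hold because $\inn(A)\sub u$ and $\inn(C)\sub su$. By Lemma~\ref{lem:trek}, $s$ is backward-$t$-separated from $t$ by $u$. So \eqref{M} and \eqref{D} replace the box by a marginal of $\sym{s\|u}\ltimes\sym{t\|su}$. Since $|A|^2+|C|^2<|D|^2$, this again contradicts minimality.
\end{proof}

\begin{lem}\label{lem:unique}
Normal formulas with the same expansion are equal.
\end{lem}

\begin{proof}
Let $\Phi$ be normal, and let $N$ be obtained from its diagram by substituting the diagram of $[v\|u]$ for each box $\sym{v\|u}$. We first check that $N$ is already pruned. Each of its boxes has a directed path to a wire produced by the box of $\Phi$ that it came from. That wire is used in $\Phi$. So it is an output, or it is read by a later box of $\Phi$ and hence, by primality, by some box of $N$ coming from that later box. Continuing in this way we reach an output. Thus $N$ is the diagram of $\Phi^\sharp$.

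The wires of $\Phi$ have observed sorts, and $\Phi$ has no directed cycle. So no cluster of $N$ meets the expansions of two different boxes of $\Phi$. By primality, the clusters of $N$ are exactly these expansions.

We can therefore read $\Phi$ off from $N$. A cluster whose set of sorts is $D$ comes from a box $\sym{v\|u}$ with $u=\inn(D)$. This box reads the wires that the cluster reads from outside. Since all the wires it produces are used, they are exactly the wires produced in the cluster that are outputs of $N$ or are read by another cluster. Their sorts make up $v$.
\end{proof}

\begin{thm}\label{thm:complete}
Let $\cat M$ be any Markov category with a nondeterministic state. For parallel formulas $\Phi$ and $\Psi$, the following are equivalent:
\begin{enumerate}
\item $\Phi\equiv\Psi$;
\item $\Phi^\sharp=\Psi^\sharp$ in $\cau(G)$;
\item $\Phi^\sharp=\Psi^\sharp$ is valid in $\cat M$.
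\end{enumerate}
Moreover, every formula is derivably equal to exactly one normal formula.
\end{thm}

\begin{proof}
The three rules hold in $\cau(G)$, so (1) implies (2). If (2) holds, the normal formulas given by Lemma~\ref{lem:exist} have the same expansion, and are equal by Lemma~\ref{lem:unique}. This gives (1), as well as the last assertion. The equivalence of (2) and (3) is Theorem~\ref{thm:types}.
\end{proof}

In other words, \eqref{M}, \eqref{D} and \eqref{S} present the Markov subcategory of $\cau(G)$ generated by the effects between observed variables. Discrete, Gaussian and possibilistic models all satisfy the same equations between composites of effects, namely the consequences of these rules.

\section{Decomposition over a family of effects}
\label{sec:family}

Let $E$ be a set of generators $\sym{v\|u}$, each thought of as an experiment that sets $u$ and records $v$. Fix a target effect $[y\|x]$, where $x,y\sub O$, and write $D=D(y\|x)$.

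\subsection{Decomposability}
A \emph{reduct} of $\sym{v\|u}$ is a generator $\sym{v'\|u'}$ with $v'\sub v$, $u'\sub u$ and $D(v'\|u')\cap u=\emptyset$. The last condition says that $u\mi u'$ is forward-$t$-separated from $v'$ by $u'$. So the reducts are what remains of an experiment after applying \eqref{M} and \eqref{S}. The body of a reduct is contained in the original body, and it follows that a reduct of a reduct is a reduct. We call $[y\|x]$ \emph{decomposable over $E$} if it is the expansion of a formula whose boxes are reducts of members of $E$. By Theorem~\ref{thm:types}, it is equivalent to ask for such a formula to be valid in any one category of type 3.

\begin{defn}
For $B\sub D$, let $\out(B)$ consist of the elements of $B$ that lie in $y$ or have a child in $D\mi B$. Call $B$ \emph{convex} if every directed path inside $D$ with both ends in $B$ lies in $B$. A \emph{block for $\sym{v\|u}$} is a nonempty convex set $B\sub D$ such that
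\begin{equation}\label{eq:block}
B\cap u=\emptyset,\qquad \inn(B)\sub u,\qquad \out(B)\sub v.
\end{equation}
A \emph{block} is a block for some member of $E$.
\end{defn}

For $B\sub D$, write $\sym{B}=\sym{\out(B)\|\inn(B)}$, and $[B]$ for the corresponding effect. Its body is $B$. Indeed, a directed path in $D$ from $B$ to $y$ meets $\out(B)$ before it leaves $B$, and a directed path that ends in $B$ and avoids $\inn(B)$ lies in $B$. Thus \eqref{eq:block} says exactly that $\sym B$ is a reduct of $\sym{v\|u}$.

\begin{lem}\label{lem:extract}
Glue three diagrams in sequence, the middle one being that of $[v\|u]\otimes1_r$ for some word $r$. Suppose that the result prunes to the diagram of $[y\|x]$. Then the set $B$ of sorts of the surviving middle boxes is empty or a block for $\sym{v\|u}$.
\end{lem}

\begin{proof}
The surviving boxes correspond bijectively to $D$, and are connected as in $G$. A directed path cannot return to the middle diagram after leaving it, so $B$ is convex. It misses $u$ because $B\sub D(v\|u)$. If $q\notin u$ is a parent of $z\in B$, then the middle box $z$ reads from the middle box $q$, which therefore survives. Hence $\inn(B)\sub u$. If $z\in\out(B)$, the wire produced by the middle box $z$ is a final output or is read in the third diagram. Hence $z\in v$.
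\end{proof}

\begin{thm}\label{thm:family}
The effect $[y\|x]$ is decomposable over $E$ if and only if $D$ has a partition into blocks $B_1,\dots,B_n$ with no arrow from $B_j$ to $B_i$ for $i<j$.
\end{thm}

\begin{proof}
For the ``if'' direction, take one box $\sym{B_j}$ for each $j$. Every element of $\inn(B_j)$ lies in $x$ or in $\out(B_i)$ for some $i<j$, and every element of $y$ lies in some $\out(B_i)$. Connecting wires by their sorts gives a formula. Its expansion has one box for each element of $D$, connected as in $G$, and so is $[y\|x]$.

For the ``only if'' direction, list the boxes of the formula in a topological order, expand them, and prune. Let $B_j$ be the set of sorts that survive from the $j$th box. These sets partition $D$, and no arrow goes from a later one to an earlier one. By Lemma~\ref{lem:extract}, each nonempty $B_j$ is a block for a reduct of a member of $E$, and hence for that member.
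\end{proof}

\subsection{Identification}
An effect can be fixed by the experiments without being a composite of them.

\begin{defn}
Call a vertex \emph{mentioned} if it occurs in $xy$ or in a member of $E$. We say that $E$ \emph{determines} $[y\|x]$ if the following holds in every Markov category: any two models $F_0,F_1$ that agree on the mentioned vertices, and on $[v\|u]$ for all $\sym{v\|u}\in E$, agree on $[y\|x]$.

A \emph{move} changes a set $A\sub D$ by adding a block disjoint from $A$, or by removing a block contained in $A$. A \emph{zigzag} is a sequence of moves from $\emptyset$ to $D$.
\end{defn}

The name comes from Isbell's zigzag theorem for semigroups \cite{Isbell}. The use below of two copies of the theory, identified along the given data, is also his device.

\begin{thm}\label{thm:zigzag}
The family $E$ determines $[y\|x]$ if and only if there is a zigzag.
\end{thm}

\begin{proof}
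For the ``if'' direction, let $F_0,F_1$ be as in the definition. They agree on every reduct $[v'\|u']$ of a member $\sym{v\|u}$ of $E$: by \eqref{M} and \eqref{S}, it suffices to discard $v\mi v'$ and feed the state $F_0([u\mi u'\|\emptyset])$ into the idle inputs. So $F_0([B])=F_1([B])$ for every block $B$.

For a set $A$ in the zigzag, define an interpretation $F_A$ of the sorts $z\in D\cup x$ and the generators $\kappa_z$, $z\in D$, by using $F_1$ when $z\in A$ and $F_0$ otherwise. This is well typed. For if $q$ is an unmentioned parent of $z\in D$, then by \eqref{eq:block} each block contains both or neither of $q$ and $z$, and hence so does $A$.

Consider consecutive sets $A$ and $A\cup B$, where $B$ is a block disjoint from $A$. Let $L$ consist of the vertices of $D\mi B$ from which a directed path inside $D$ leads to $B$. By convexity, no arrow goes backward in the sequence $L$, $B$, $D\mi(L\cup B)$. So the diagram of $[y\|x]$ factors as
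\[
g\circ([B]\otimes1_{xL})\circ f,
\]
where $f$ has the boxes in $L$ and $g$ has those in $D\mi(L\cup B)$. The only sorts from $B$ that occur in $f$ or $g$ lie in $\out(B)$, and these are mentioned. Thus $F_A$ and $F_{A\cup B}$ agree on $f$ and $g$. They take the equal values $F_0([B])$ and $F_1([B])$ on $[B]$. So $F_A([y\|x])$ is constant along the zigzag, whose two ends give $F_0([y\|x])$ and $F_1([y\|x])$.

For the ``only if'' direction, form the free Markov category with sorts $V$ and two generators $\kappa_z^0,\kappa_z^1:\pa(z)\to z$ for each $z$. Let $J_0,J_1$ be the two evident models of $G$ in it. Call
\[
g\circ(J_0[v\|u]\otimes1_r)\circ f\quad\text{and}\quad g\circ(J_1[v\|u]\otimes1_r)\circ f
\]
\emph{adjacent} whenever $\sym{v\|u}\in E$. Adjacency is preserved by composing with a morphism on either side and, using symmetries, by tensoring with one. So the quotient by the equivalence relation it generates is a Markov category. There $J_0$ and $J_1$ induce models that agree on all objects and on $E$. If $E$ determines $[y\|x]$, a chain of adjacent morphisms therefore joins $J_0[y\|x]$ to $J_1[y\|x]$.

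Let $N_A$ be the diagram of $[y\|x]$ with superscript $1$ on the boxes in $A$ and $0$ on the others. Before pruning, the glued diagrams of two adjacent morphisms differ only in the superscript of their middle boxes, and pruning does not depend on superscripts. By Lemma~\ref{lem:extract}, any morphism adjacent to $N_A$ is thus some $N_{A'}$, where $A'$ equals $A$ or is one move from it. The chain from $N_\emptyset$ to $N_D$ gives a zigzag.
\end{proof}

For the two effects of Yin and Zhang, an open trek rules out every way of recovering the joint effect.

\begin{cor}
Let $E=\{\sym{v\|u},\sym{w\|vu}\}$. Then $E$ determines $[vw\|u]$ if and only if $[vw\|u]$ is decomposable over $E$, if and only if $v$ is backward-$t$-separated from $w$ by $u$.
\end{cor}

\begin{proof}
Separation gives decomposability by \eqref{D}, and a partition into blocks gives a zigzag. Now suppose there is an open backward trek from $a\in v$ to $b\in w$. A block $B$ containing $a$ can only be a block for $\sym{v\|u}$. Since $\inn(B)\sub u$, it contains the top of the trek. Since $\out(B)\sub v$, it contains the whole path from the top to $b$. But then $b\in\out(B)\mi v$. So no block contains $a$, and there is no zigzag.
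\end{proof}

\begin{exam}
The example of \cite{KNK} is the graph $c\leftarrow a\leftarrow k\to b\to d$, with target $[cd\|\emptyset]$ and $E=\{\sym{ab\|\emptyset},\sym{ad\|\emptyset},\sym{bc\|\emptyset}\}$. The blocks are $\{k,a,b\}$, $\{k,a,b,d\}$ and $\{k,a,b,c\}$. No subfamily of them partitions $D$, but
\[
\emptyset,\quad\{k,a,b,d\},\quad\{d\},\quad D
\]
is a zigzag. So the identification proved there for positive discrete models holds in every Markov category, and in particular for arbitrary measurable kernels.
\end{exam}

\subsection{Complexity}
Both criteria involve a search. The next result shows that this cannot be avoided, under the usual assumptions of complexity theory.

\begin{thm}
Given $G$, $E$, $x$ and $y$, it is NP-complete to decide whether $[y\|x]$ is decomposable over $E$, and PSPACE-complete to decide whether $E$ determines $[y\|x]$.
\end{thm}

\begin{proof}
Blocks can be recognized in polynomial time. So the upper bounds follow from Theorems~\ref{thm:family} and~\ref{thm:zigzag}, together with Savitch's theorem that $\mathrm{NPSPACE}=\mathrm{PSPACE}$ \cite{Savitch}. In both reductions we take $O=V$ and $x=\emptyset$.

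\emph{Decomposability.} Take a Boolean formula in conjunctive normal form. After adding tautological clauses, we may assume that every literal occurs. Let $G$ have a vertex for each variable, literal, occurrence and clause. Draw arrows from each variable to its two literals, from each literal to its occurrences, and from each occurrence to its clause. Let $y$ be the set of clauses, so that $D=V$. For a literal $\lambda$ of a variable $r$, let $C_\lambda$ consist of $r$, its two literals, and the occurrences of $\lambda$. Let $E$ consist of all the $\sym{C_\lambda}$, $\sym{\{o\}}$ and $\sym{\{o,d\}}$, where $o$ is an occurrence and $d$ its clause.

Given a satisfying assignment, choose a true occurrence in each clause. List the sets $C_\lambda$ for the false literals, then the unchosen true occurrences as singletons, then the chosen pairs $\{o,d\}$. This is a partition as in Theorem~\ref{thm:family}. Conversely, take any partition into blocks. The block containing a variable $r$ is a block for some $\sym{C_\lambda}$. It is all of $C_\lambda$, because $r,\lambda\notin\out(C_\lambda)$. Declare this $\lambda$ false. The block containing a clause $d$ is a block for some $\sym{\{o,d\}}$, and contains $o$ because $o\notin\inn(\{o,d\})$. By disjointness, $o$ is an occurrence of a true literal.

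\emph{Determination.} Let $S$ be a finite set, $\ell\in S$, and $\mathcal H$ a family of subsets of $S$ that all contain $\ell$. Let $G$ have vertex set $S$ and an arrow to $\ell$ from every other vertex. Take $y=\{\ell\}$ and $E=\{\sym{\ell\|S\mi H}:H\in\mathcal H\}$. Then $D=S$, and by \eqref{eq:block} the blocks are exactly the members of $\mathcal H$. We encode a computation in such a family.

Fix a deterministic one-tape machine that decides a PSPACE-complete language in polynomial space, and fix an input. We may assume that the head moves at each step, and that there is a unique accepting configuration $C_1$, which has no successor. Represent a configuration by the set consisting of a marker $m$ and one pair (position, content) for each cell, with the state included in the content of the scanned cell. Each possible step changes two cells, so it replaces a two-element set $P_r$ by a disjoint two-element set $Q_r$. Add one more pair $(P_r,Q_r)=(\emptyset,C_0)$, where $C_0$ is the initial configuration, and regard $C_0$ as the successor of $\emptyset$. The pairs are indexed by a set $R$ of polynomial size, with $|R|\geq2$.

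Let $S$ consist of $m$, all pairs (position, content), the elements of $R$, and a new element $\ell$. Let $\mathcal H$ consist of the \emph{ordinary} sets $P_r\cup\{r,\ell\}$ and $Q_r\cup\{r,\ell\}$, for $r\in R$, and the set $Z=S\mi C_1$.

Call $\emptyset$ and the configurations \emph{stable}. An ordinary move from a stable set must add $\ell$ and some $r$. The next ordinary move must remove $\ell$ and the same $r$. So the two moves either cancel or exchange $P_r$ and $Q_r$. For the pair $(\emptyset,C_0)$, the marker ensures that $C_0$ can be added only to $\emptyset$, and the only stable set containing $C_0$ is $C_0$ itself. Thus the exchanges are exactly the forward and backward steps of the successor relation. By determinism, the property of eventually reaching $C_1$ is preserved in both directions, a standard observation (compare \cite{LP}). Let $K_0$ and $K_1$ be the families of sets reachable by ordinary moves from $\emptyset$ and from $C_1$. They are equal if the machine accepts, and disjoint otherwise.

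If the machine accepts, we move to $C_1$ and add $Z$, obtaining a zigzag. Otherwise put
\[
K=K_0\cup\{S\mi A:A\in K_1\}.
\]
Complementation carries moves to moves, so $K$ is closed under ordinary moves. A set in $K_0\cup K_1$ has at most one element of $R$, so it does not contain $Z$. It is disjoint from $Z$ only if it is $\emptyset$ or $C_1$. Hence the only moves using $Z$ that are available in $K$ go between $\emptyset$ and $S\mi C_1$, both of which lie in $K$. So $K$ is closed under all moves. It contains $\emptyset$ but not $S$, and there is no zigzag.
\end{proof}

\section{Conclusion}
\label{sec:con}

The decomposition theorem of Yin and Zhang is one instance of a description of all the equations that causal models satisfy. Treks decide these equations in every Markov category. As soon as the category has a nondeterministic state, the three rules of the generic do-calculus derive all those that relate composites of observed effects. When only some effects are given, partitions into blocks describe what can be composed from them, and zigzags describe what they determine.

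Our formulas do not include conditioning, and identification within a restricted class of models can go beyond zigzags. In the graph $a\to b$, for example, $[ab\|\emptyset]$ fixes $[b\|a]$ among positive Bayesian networks, although there is no block. It would be interesting to know which further moves describe identification in all Markov categories with conditionals.

\end{document}
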